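# On the sign of the dependence between two ECOMOR reinsurance treaties

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider two ECOMOR treaties written on the components of iid bivariate claims whose distribution is attracted to a max-stable law $H$ with extreme value indices $\gamma_1,\gamma_2$. Since the payments are not monotone in the claims, the positive dependence of $H$ need not carry over to their joint limit law. We prove that it does if one margin is of Gumbel type and the other of Gumbel or Fréchet type. The limiting payments are then positively quadrant dependent, strictly so at all positive levels unless $H$ is a product. For $\gamma_1,\gamma_2<1/2$ and an asymptotically deterministic claim frequency we calculate the covariance of the limiting payments. It is non-negative for every $H$ with the given margins if and only if $\gamma_1+\gamma_2\ge0$ or $\max(\gamma_1,\gamma_2)\le-1$. The first result rests on a correlation inequality for excesses over random retentions.

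**Key Words:** ECOMOR treaty, bivariate upper order statistics, positive quadrant dependence, correlation inequality, max-stable distribution.

*MSC index*: 60G70 (Primary), 60E15, 62P05 (Secondary)

## 1 Introduction

Let $(X_n,Y_n)$, $n\ge1$, be iid pairs of claim sizes with distribution function $F$, and let the number $N(t)$ of claims up to time $t$ be independent of them. The ECOMOR treaty of Thépaut (1950) is an excess of loss cover whose retention is itself one of the largest claims. A reinsurer who writes it on both components pays, for given $p,q\ge2$,

$$S_1(p,t)=\sum_{j=1}^{p-1}\bigl(X_{N(t)-j+1:N(t)}-X_{N(t)-p+1:N(t)}\bigr),\qquad S_2(q,t)=\sum_{j=1}^{q-1}\bigl(Y_{N(t)-j+1:N(t)}-Y_{N(t)-q+1:N(t)}\bigr).$$

We suppose throughout that $F$ belongs to the max-domain of attraction of a max-stable distribution function $H$, with scaling functions $a_1,a_2$. The margins of $H$ are standard Fréchet, Weibull or Gumbel laws $\Phi_{\alpha_i},\Psi_{\alpha_i},\Lambda$, with indices $\gamma_i=1/\alpha_i,\,-1/\alpha_i,\,0$, respectively. We also suppose that $N(t)/t\stackrel{d}{\to}\mathcal Z\in(0,\infty)$. Corollary 2.2 of Hashorva (2007) then gives

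$$\Bigl(\frac{S_1(p,t)}{a_1(t)},\frac{S_2(q,t)}{a_2(t)}\Bigr)\stackrel{d}{\to}\bigl(\mathcal Z^{\gamma_1}\mathcal S_1,\mathcal Z^{\gamma_2}\mathcal S_2\bigr),\qquad \mathcal S_1:=\sum_{j<p}(\mathcal X_j-\mathcal X_p),\quad \mathcal S_2:=\sum_{j<q}(\mathcal Y_j-\mathcal Y_q).\tag{1}$$

Here $(\mathcal X_j,\mathcal Y_j)$, $j\ge1$, are the joint limits of the component-wise upper order statistics, and are independent of $\mathcal Z$. The case of Gumbel margins goes back to Hashorva (2004). Single treaties are studied in Embrechts et al. (1997), Ladoucette and Teugels (2006) and Asimit and Jones (2008).

The explicit bivariate representations in Hashorva (2007) require $H$ to be a product, so that $\mathcal S_1$ and $\mathcal S_2$ are independent. We ask in which direction this assumption errs. *Is asymptotic independence the most favourable case for the reinsurer, or can tail dependence make one treaty a hedge for the other?*

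Max-stable vectors are associated (Marshall and Olkin (1983)), and so are the Poisson processes which generate them (Resnick (1987)). This answers the question for payments which increase with every claim. An ECOMOR payment, however, falls when the claim serving as retention grows.

The closest result known to us concerns Hill estimators, which are averaged ECOMOR payments on the logarithmic scale. When the number of order statistics tends to infinity they are, under regularity conditions, jointly normal in the limit with non-negative covariance (Dematteo and Clémençon (2016), Stupfler (2019)). This does not cover fixed $p$ and $q$.

We show that the answer depends on the margins. If $\min(\gamma_1,\gamma_2)=0$, the limit in (1) is positively quadrant dependent in the sense of Lehmann (1966), whatever $H,p,q$ and $\mathcal Z$ may be. In the finite variance range $\gamma_1,\gamma_2<1/2$, the covariance of $\mathcal S_1$ and $\mathcal S_2$ is negative for some $H$ precisely when $\gamma_1+\gamma_2<0$ and $\max(\gamma_1,\gamma_2)>-1$.

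Section 2 states the underlying inequality for upper order statistics, Section 3 deals with the treaties, and Section 4 contains the proofs.

## 2 Joint distribution of the excesses over random retentions

We use the standard Poisson representation of the limit (Resnick (1987), Chapter 5). Let $\mu$ be the exponent measure of $H$ after transformation to unit Gumbel margins. It is a measure on the points $(\xi,\eta)\in[-\infty,\infty)^2\setminus\{(-\infty,-\infty)\}$ with

$$\mu(B+(h,h))=e^{-h}\mu(B),\qquad \mu\{\xi>x\}=\mu\{\eta>x\}=e^{-x},\qquad h,x\in\mathbb R.\tag{2}$$

The law $H$ is a product iff $\mu(\mathbb R^2)=0$. Let $\Pi$ be a Poisson process with mean measure $\mu$, and let $\xi_1>\xi_2>\cdots$ and $\eta_1>\eta_2>\cdots$ be its finite first and second coordinates, ranked separately. Then we may take

$$\mathcal X_j=h_{\gamma_1}(\xi_j),\qquad \mathcal Y_j=h_{\gamma_2}(\eta_j),$$

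where $h_0(x):=x$ and $h_\gamma(x):=\operatorname{sign}(\gamma)e^{\gamma x}$ for $\gamma\ne0$. For $m,n\ge1$ define the vectors of excesses

$$\boldsymbol U:=(\xi_j-\xi_{m+1})_{j\le m},\qquad \boldsymbol V:=(\eta_j-\eta_{n+1})_{j\le n}.$$

Each is distributed as a ranked sample of unit exponential variables and is independent of its own retention.

Call a point $(\xi,\eta)$ of $\Pi$ *common* if $\xi>\xi_{m+1}$ and $\eta>\eta_{n+1}$. Both of its excesses contain the part

$$E:=\min(\xi-\xi_{m+1},\ \eta-\eta_{n+1}).$$

Attach independent unit exponential marks $\varepsilon$ to the points of $\Pi$. In $\boldsymbol V$, replace the excess $\eta-\eta_{n+1}$ of each common point by $\eta-\eta_{n+1}-E+\varepsilon$, and denote the ranked result by $\boldsymbol V^*$.

**Proposition 2.1.** *Let $m,n\ge1$, and let $f:[0,\infty)^m\times\mathbb R\to\mathbb R$ and $g:[0,\infty)^n\to\mathbb R$ be bounded Borel functions, non-decreasing in each argument. For every $\mu$ satisfying (2) we have $\boldsymbol V^*\stackrel{d}{=}\boldsymbol V$ and*

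$$\mathbf E\{f(\boldsymbol U,\xi_{m+1})g(\boldsymbol V)\}\ \ge\ \mathbf E\{f(\boldsymbol U,\xi_{m+1})g(\boldsymbol V^*)\}\ \ge\ \mathbf E\{f(\boldsymbol U,\xi_{m+1})\}\,\mathbf E\{g(\boldsymbol V)\}.\tag{3}$$

**Remarks:** (i) Splitting a joint excess into an exponential variable and an independent direction is familiar from multivariate generalised Pareto laws, see Rootzén et al. (2018). This gives the first inequality in (3). The substance lies in the second, which controls the dependence transmitted through the retentions.

(ii) For the Hüsler–Reiss law the $\eta_j$ arise from the $\xi_j$ by Brownian displacements. Monotone couplings of the gaps between Brownian particles are studied in Sarantsev (2019). Our proof uses no such coupling.

## 3 Asymptotic dependence of $S_1(p,t)$ and $S_2(q,t)$

From now on $m:=p-1$ and $n:=q-1$.

**Proposition 3.1.** *Let $p,q\ge2$ and $\min(\gamma_1,\gamma_2)=0$. Then for all $r_1,r_2>0$*

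$$\mathbf P\{\mathcal Z^{\gamma_1}\mathcal S_1>r_1,\ \mathcal Z^{\gamma_2}\mathcal S_2>r_2\}\ \ge\ \mathbf P\{\mathcal Z^{\gamma_1}\mathcal S_1>r_1\}\,\mathbf P\{\mathcal Z^{\gamma_2}\mathcal S_2>r_2\}.\tag{4}$$

*If $H$ is a product, equality holds. Otherwise (4) is strict for all $r_1,r_2>0$.*

For these margins we thus obtain a converse to Example 2 of Hashorva (2007): independence of a single pair of exceedance events forces $H$ to be a product.

Next we admit all three types of margins. The variables $\Gamma_j:=e^{-\xi_j}$ and $\Gamma'_j:=e^{-\eta_j}$ are the arrival times of two unit rate Poisson processes $M_1,M_2$. The pair $(M_1(u),M_2(v))$ is bivariate Poisson with means $u,v$ and covariance

$$R(u,v):=\mu\{\xi>-\ln u,\ \eta>-\ln v\},$$

the tail dependence function of $H$. This function is homogeneous of order one, and $R(u,v)\le\min(u,v)$. Put $G_1(u):=\mathbf P\{M_1(u)<m\}$, $G_2(v):=\mathbf P\{M_2(v)<n\}$ and, with $R=R(u,v)$,

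$$G(u,v):=\mathbf P\{M_1(u)<m,\ M_2(v)<n\}=e^{R-u-v}\sum_{\substack{i,j,k\ge0\\ i+k<m,\ j+k<n}}\frac{(u-R)^i(v-R)^jR^k}{i!\,j!\,k!}.$$

Let $d_i:=|\gamma_i|$ if $\gamma_i\ne0$, and $d_i:=1$ otherwise.

**Proposition 3.2.** *Let $p,q\ge2$ and $\gamma_1,\gamma_2<1/2$. Then*

$$\operatorname{Cov}(\mathcal S_1,\mathcal S_2)=d_1d_2\int_0^\infty\!\!\int_0^\infty\frac{uv\,[G(u,v)-G_1(u)G_2(v)]+(\gamma_1+\gamma_2)R(u,v)G(u,v)}{u^{1+\gamma_1}v^{1+\gamma_2}}\,du\,dv.\tag{5}$$

*If $\gamma_1+\gamma_2\ge0$, the covariance is non-decreasing in $R$ for the pointwise order, and it is positive unless $H$ is a product.*

For $\gamma_1+\gamma_2<0$ the two terms in (5) have opposite signs. The next result determines when the negative one can prevail. The answer does not depend on $p$ and $q$.

**Proposition 3.3.** *Fix $p,q\ge2$ and $\gamma_1,\gamma_2<1/2$. Then $\operatorname{Cov}(\mathcal S_1,\mathcal S_2)\ge0$ for every max-stable $H$ with these indices if and only if*

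$$\gamma_1+\gamma_2\ge0\qquad\text{or}\qquad\max(\gamma_1,\gamma_2)\le-1.\tag{6}$$

*If (6) fails and $\gamma_1\le\gamma_2$, the covariance is negative for $R(u,v)=\min(\theta u,v)$ and all sufficiently small $\theta>0$.*

We give two examples.

**Example 1.** (Stop-loss premiums.) Suppose that $\gamma_1=\gamma_2=0$ and $a_1=a_2$. The scaled total payment converges to $\mathcal S_1+\mathcal S_2$. If $H$ is a product, this sum is distributed as the gamma variable $\Gamma_{p+q-2}$. As in Dhaene and Goovaerts (1996), we use the identity $(c-a-b)_+=\int_0^c\mathbf 1(a\le r,\ b\le c-r)\,dr$ for $a,b\ge0$. For general $H$ and $c>0$ it yields

$$\mathbf E\{(\mathcal S_1+\mathcal S_2-c)_+\}-\mathbf E\{(\Gamma_{p+q-2}-c)_+\}=\int_0^c\operatorname{Cov}\bigl(\mathbf 1(\mathcal S_1>r),\mathbf 1(\mathcal S_2>c-r)\bigr)\,dr.$$

By Proposition 3.1, wrongly assuming asymptotic independence strictly underestimates this premium for every $c>0$.

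**Example 2.** (A portfolio and a random part of it.) Let $\mathbf P\{X_j>x\}=(1-x)^\alpha$ on $[0,1]$. Let $Y_j=I_jX_j$, where the $I_j$ are iid Bernoulli variables with mean $\theta$, independent of the claims $X_j$. Then $\gamma_1=\gamma_2=-1/\alpha$ and $R(u,v)=\min(\theta u,v)$. For $\alpha\le1$ the covariance of $\mathcal S_1$ and $\mathcal S_2$ is non-negative. For every $\alpha>1$ it is negative when $\theta$ is small, although the second portfolio is contained in the first.

**Remarks:** (i) Let $\gamma_1\ge0=\gamma_2$. The proof of the weak inequality (4) applies unchanged to the generalised treaties $\sum_{j<p}k_{j1}(\mathcal X_j-\mathcal X_p)$ and $\sum_{j<q}k_{j2}(\mathcal Y_j-\mathcal Y_q)$ with $k_{ji}\ge0$.

(ii) If $\gamma_i<1/2$ and $\mathbf E\{\mathcal Z^{2\gamma_i}\}<\infty$ for $i=1,2$, the limit in (1) has covariance

$$\mathbf E\{\mathcal Z^{\gamma_1+\gamma_2}\}\operatorname{Cov}(\mathcal S_1,\mathcal S_2)+\operatorname{Cov}(\mathcal Z^{\gamma_1},\mathcal Z^{\gamma_2})\,\mathbf E\{\mathcal S_1\}\mathbf E\{\mathcal S_2\}.$$

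The second term vanishes for constant $\mathcal Z$, and is non-negative if $\gamma_1\gamma_2\ge0$.

(iii) For $\gamma_2=0$, Propositions 3.1 and 3.3 show that quadrant dependence holds for every $H$ iff $\gamma_1\ge0$. For two Fréchet margins, and for $\max(\gamma_1,\gamma_2)\le-1$, we prove only the statements on the covariance. We leave open whether (4) holds there.

## 4 Proofs

We use two standard tools. The first is the multivariate Mecke equation (Last and Penrose (2017), Theorem 4.4). It expresses an expected sum over $k$-tuples of distinct points of $\Pi$ as an integral with respect to $\mu^k$, the remaining points being distributed as $\Pi$. The second is the association of independent random variables: bounded non-decreasing functions of them have non-negative covariance (Esary et al. (1967)).

For a continuous function $\varphi$ on $[0,\infty)$ of at most polynomial growth, put

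$$T\varphi(s):=\int_0^\infty\varphi(s+r)e^{-r}dr,\qquad \Delta\varphi:=T\varphi-\varphi=(T\varphi)'.$$

On functions of several variables $\Delta$ acts in the first argument. Note that $\Delta\varphi\ge0$ if $\varphi$ is non-decreasing.

**Lemma 4.1.** *List the $K$ common points in uniformly random order, and let $E_1,\dots,E_K$ be their parts $E$. Let $\mathcal G$ be generated by $K$, the points which are not common, and the differences $\eta-\xi$ of the listed points. Then $\xi_{m+1},\eta_{n+1}$ are $\mathcal G$-measurable, and given $\mathcal G$ the variables $E_1,\dots,E_K$ are iid unit exponential.*

**Proof:** Fix $k\le\min(m,n)$. For a configuration $\pi$, let $x$ be its $(m-k+1)$th largest first coordinate and $y$ its $(n-k+1)$th largest second coordinate. Put $Q(\pi):=(x,\infty)\times(y,\infty)$.

Now add $k$ points to $\pi$. They are exactly the common points of the enlarged configuration iff they all lie in $Q(\pi)$ and $\pi$ has no point there. The retentions are then $x$ and $y$. Hence, by the Mecke equation, given $K=k$ and the remaining configuration $\pi$, the listed points are iid with law proportional to $\mu$ on $Q(\pi)$.

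By (2), for $h\ge0$ and Borel $B$,

$$\mu\{\xi>x+h,\ \eta>y+h,\ \eta-\xi\in B\}=e^{-h}\mu\{\xi>x,\ \eta>y,\ \eta-\xi\in B\}.$$

So under this law $E$ is unit exponential and independent of $\eta-\xi$. $\Box$

Call $\mu$ *smooth* if its restriction to $\mathbb R^2$ has a density $\rho(x,y)=e^{-x}k(y-x)$, with $k$ infinitely differentiable and of compact support. Call $f(\boldsymbol u,x)$ and $g(\boldsymbol v)$ *regular* if

* they are symmetric in the components of $\boldsymbol u$ and $\boldsymbol v$, respectively;
* $f$ and $\partial_xf$ are continuous on $[0,\infty]^m\times\mathbb R$, and $g$ is continuous on $[0,\infty]^n$;
* $\partial_xf=0$ for all $x$ outside some bounded interval.

**Lemma 4.2.** *Let $\mu$ be smooth and $m,n\ge1$. There are finite non-negative measures $\sigma_1,\sigma_2$ on $[0,\infty)^m\times\mathbb R\times[0,\infty)^n$ such that, for all regular $f,g$,*

$$\operatorname{Cov}\bigl(f(\boldsymbol U,\xi_{m+1}),g(\boldsymbol V^*)\bigr)=\int\Delta f\,\Delta g\,d\sigma_1+\int\partial_xf\,\Delta g\,d\sigma_2.\tag{7}$$

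**Proof:** By Lemma 4.1, $\boldsymbol V^*\stackrel{d}{=}\boldsymbol V$. We first consider, for all $m,n\ge0$ simultaneously, the functions

$$f_m(\boldsymbol u,x)=\chi(x)\prod_{j\le m}\varphi(u_j),\qquad g_n(\boldsymbol v)=\prod_{j\le n}\psi(v_j).$$

Here $\varphi,\psi:[0,\infty]\to[0,1/2]$ are continuous, and $\chi\in C^1(\mathbb R)$ has compact support. Put $z:=T\varphi(0)$ and $w:=T\psi(0)$.

*Step 1: a generating function.* For $(x,y)\in\mathbb R^2$ define

$$I_1[\psi]:=\int_0^\infty\psi(s)\rho(x,y+s)\,ds,\qquad I_2[\varphi]:=\int_0^\infty\varphi(s)\rho(x+s,y)\,ds,$$

$$\nu_1:=e^{-x}-I_1[1],\qquad\nu_2:=e^{-y}-I_2[1].$$

Thus $\nu_1\,dx=\mu\{\xi\in dx,\ \eta\le y\}$, and similarly for $\nu_2$.

Cut the quadrant $(x,\infty)\times(y,\infty)$ along its diagonal. The points of the two halves are $(x+s+r,y+r)$ and $(x+r,y+s+r)$, with $r,s>0$. In these coordinates $\mu$ has the densities $e^{-r}\rho(x+s,y)$ and $e^{-r}\rho(x,y+s)$. The quadrant therefore has measure

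$$I_1[1]+I_2[1]\le\min(e^{-x},e^{-y}),\tag{8}$$

and $\ell:=\mu\{\xi>x\text{ or }\eta>y\}=\nu_1+\nu_2$. The same coordinates give

$$\begin{aligned}
L_1&:=\int_{\xi>x,\,\eta\le y}\varphi(\xi-x)\,d\mu=z\nu_1-I_2[T\varphi],\\
L_2&:=\int_{\xi\le x,\,\eta>y}\psi(\eta-y)\,d\mu=w\nu_2-I_1[T\psi],\\
L_3&:=\int_{\xi>x,\,\eta>y}\varphi(\xi-x)\,T\psi\bigl(\eta-y-\min(\xi-x,\eta-y)\bigr)\,d\mu=wI_2[T\varphi]+zI_1[T\psi].
\end{aligned}$$

Set

$$A_1:=\nu_1+I_1[T\psi],\quad A_2:=\nu_2+I_2[T\varphi],\quad D_1:=I_1[\Delta\psi],\quad D_2:=I_2[\Delta\varphi],\quad B_i:=A_i-D_i.$$

Since $\varphi,\psi\le1/2$, we obtain

$$\Theta:=\ell-L_1-L_2-L_3=(1-z)A_1+(1-w)A_2\ \ge\ \ell/2.\tag{9}$$

Summing over $m,n\ge0$ amounts to summing over the choices of two points of $\Pi$ which supply the retentions $x$ and $y$. If the two coincide, that point has intensity $\rho(x,y)$.

If they are distinct, the point supplying $x$ has weight $1$ when $\eta\le y$ and weight $\psi(\eta-y)$ when $\eta>y$. It therefore contributes $\nu_1+I_1[\psi]=B_1$, and the other point contributes $B_2$. In both cases the remaining marked Poisson points contribute $e^{-\Theta}$. The Mecke equation yields

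$$\sum_{m,n\ge0}\mathbf E\{f_m(\boldsymbol U,\xi_{m+1})g_n(\boldsymbol V^*)\}=\iint\chi(x)(\rho+B_1B_2)e^{-\Theta}\,dx\,dy,\tag{10}$$

where $\boldsymbol U,\boldsymbol V^*$ are formed with the indices $m,n$ of the summand.

*Step 2: a divergence identity.* Integration by parts in $s$ gives

$$\partial_yA_1=(1-w)\rho-D_1,\qquad\partial_xA_2=(1-z)\rho-D_2.$$

By (2), the operator $\partial_x+\partial_y$ multiplies each of $A_i,D_i$ by $-1$. Together with (9) this implies

$$\partial_x\Theta=-(1-z)B_1-(1-w)D_2,\qquad\partial_y\Theta=-(1-w)B_2-(1-z)D_1,$$

$$\partial_yB_1-\partial_xD_1=(1-w)\rho.$$

Consequently

$$\partial_y\bigl(B_1e^{-\Theta}\bigr)-\partial_x\bigl(D_1e^{-\Theta}\bigr)=(1-w)\bigl(\rho+B_1B_2-D_1D_2\bigr)e^{-\Theta}.\tag{11}$$

All terms are integrable over $\operatorname{supp}\chi\times\mathbb R$. Indeed, $\Theta\ge e^{-y}/2$ controls $y\to-\infty$. For large $y$ the functions $\rho$ and $D_1$ vanish, and $B_1B_2\le e^{-x-y}$.

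The function $B_1e^{-\Theta}$ tends to $0$ as $y\to-\infty$, and to $e^{-x}\exp(-(1-z)e^{-x})$ as $y\to\infty$. Moreover,

$$\frac1{1-w}\int\chi(x)e^{-x}\exp(-(1-z)e^{-x})\,dx=\sum_{m,n\ge0}z^mw^n\,\mathbf E\{\chi(\xi_{m+1})\},$$

which is the sum of the products of the means of $f_m$ and $g_n$. Multiplying (11) by $\chi(x)/(1-w)$, integrating, and using (10), we find

$$\sum_{m,n\ge0}\operatorname{Cov}\bigl(f_m(\boldsymbol U,\xi_{m+1}),g_n(\boldsymbol V^*)\bigr)=\iint\Bigl(\chi(x)D_2+\frac{\chi'(x)}{1-w}\Bigr)D_1\,e^{-\ell}e^{L_1+L_2+L_3}\,dx\,dy.\tag{12}$$

*Step 3: comparison of coefficients.* Replace $\varphi,\psi$ by $a\varphi,b\psi$ with $a,b\in[0,1]$, and expand $1/(1-w)$ and $e^{L_1+L_2+L_3}$. The series converge absolutely by (8) and (9).

By their definitions, $L_1,L_2,L_3,w,D_1,D_2$ are integrals of $\varphi,\ \psi,\ \varphi\otimes\psi,\ \psi,\ \Delta\psi,\ \Delta\varphi$, respectively, against non-negative measures which do not depend on $\varphi,\psi$. All coefficients of the expansions are non-negative. For $m,n\ge1$ the coefficient of $a^mb^n$ in (12) thus gives (7) for $f_m,g_n$, with non-negative measures $\sigma_1,\sigma_2$ independent of $\chi,\varphi,\psi$. Their total masses are

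$$\iint I_1[1]I_2[1]\,\mathbf P\{M_1(e^{-x})=m-1,\ M_2(e^{-y})=n-1\}\,dx\,dy$$

and

$$\iint I_1[1]\,\mathbf P\{M_1(e^{-x})=m,\ M_2(e^{-y})\le n-1\}\,dx\,dy.$$

Both are finite. To see this, bound each joint probability by the geometric mean of its two marginal probabilities, and use $I_1[1]\le e^{-y}$, $I_2[1]\le e^{-x}$ and $m\ge1$.

*Step 4: extension.* Multiplying by cut-off functions whose derivatives tend uniformly to zero, we extend (7) to those $\chi$ for which only $\chi'$ has compact support.

By polarisation and the Stone–Weierstrass theorem, the products $\prod_j\varphi(u_j)$ span a dense subspace of the symmetric continuous functions on $[0,\infty]^m$. The same holds on $[0,\infty]^n$. For regular $f$, approximate $f(\cdot,-\infty)$ and $\partial_xf$ uniformly, the latter with $x$-supports in a fixed bounded interval, and integrate in $x$. This approximates $f$ in the norm $\|f\|_\infty+\|\partial_xf\|_\infty$. Both sides of (7) are bilinear and continuous for this norm and $\|g\|_\infty$, so (7) follows. $\Box$

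**Proof of Proposition 2.1:** Composing with the decreasing rearrangement, we may assume that $f$ and $g$ are symmetric in the excesses.

Given $\mathcal G$, both $f(\boldsymbol U,\xi_{m+1})$ and $g(\boldsymbol V)$ are non-decreasing functions of $E_1,\dots,E_K$. The vector $\boldsymbol V^*$ is a conditionally independent copy of $\boldsymbol V$. By Lemma 4.1 and association,

$$\mathbf E\{f(\boldsymbol U,\xi_{m+1})[g(\boldsymbol V)-g(\boldsymbol V^*)]\}=\mathbf E\bigl\{\operatorname{Cov}\bigl(f(\boldsymbol U,\xi_{m+1}),g(\boldsymbol V)\mid\mathcal G\bigr)\bigr\}\ge0.\tag{13}$$

For smooth $\mu$ and regular $f,g$, the second inequality in (3) follows from (7), because $\Delta f,\Delta g,\partial_xf\ge0$. It remains to remove these two assumptions.

By (2), the restriction of a general $\mu$ to $\mathbb R^2$ is $e^{-x}dx\,\kappa(ds)$ in the coordinates $(\xi,\eta-\xi)$, where $\kappa(\mathbb R)\le1$ and $\int e^s\kappa(ds)\le1$. For $l\ge1$ modify $\Pi$ as follows.

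1. For each point with $|\eta-\xi|\le l$, add to $\eta$ an independent copy of a variable $\zeta_l$. This variable has a smooth density supported in $[-1/l,1/l]$, and $\mathbf E\{e^{\zeta_l}\}=1$.
2. Delete the other points in $\mathbb R^2$.
3. Restore the marginal intensities by adding independent Poisson points on $\{\eta=-\infty\}$ and $\{\xi=-\infty\}$.

The new mean measure is smooth and satisfies (2). On each set $\{\max(\xi,\eta)>-c\}$ the expected number of deleted and added points tends to zero as $l\to\infty$.

Keep the marks $\varepsilon$ of the retained points. Since the finite coordinates of $\Pi$ have no ties within either margin, the modified triple $(\boldsymbol U,\xi_{m+1},\boldsymbol V^*)$ converges in probability to the original one. The inequality therefore holds for every $\mu$ and all regular non-decreasing $f,g$.

For general $f$, truncate its arguments to $[-l,l]$ and average over shifts in $[0,1/l]^{m+1}$ with a smooth symmetric density. The resulting $f_l$ is regular and non-decreasing. At each point $\boldsymbol s$, for large $l$,

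$$f(\boldsymbol s)\le f_l(\boldsymbol s)\le f\bigl(\boldsymbol s+l^{-1}(1,\dots,1)\bigr).$$

On every line parallel to $(1,\dots,1)$ the function $f$ has at most countably many jumps, so $f_l\to f$ almost everywhere. Treat $g$ in the same way. The laws of $(\boldsymbol U,\xi_{m+1})$ and of $\boldsymbol V^*$ are absolutely continuous, and bounded convergence completes the proof. $\Box$

**Proof of Proposition 3.1:** By symmetry let $\gamma_1\ge0=\gamma_2$. The second limit does not involve $\mathcal Z$. After conditioning on $\mathcal Z$ and rescaling $r_1$, we may therefore assume $\mathcal Z=1$. We have $\mathcal S_2=\sum_jV_j$, and

$$\mathcal S_1=\sum_jU_j\quad\text{if }\gamma_1=0,\qquad\mathcal S_1=e^{\gamma_1\xi_{m+1}}\sum_j(e^{\gamma_1U_j}-1)\quad\text{if }\gamma_1>0.$$

Thus (3) applies to $J_i:=\mathbf 1(\mathcal S_i>r_i)$ and gives (4). If $\mu(\mathbb R^2)=0$, the two payments depend on disjoint parts of $\Pi$, so they are independent.

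Otherwise choose $(x_0,y_0)\in\mathbb R^2$ in the support of $\mu$. By (2), the squares of side $\delta/2$ centred at $(x_0+j\delta,y_0+j\delta)$, $1\le j\le\max(p,q)$, have positive measure. With positive probability each contains exactly one point of $\Pi$, and no other point has $\xi>x_0$ or $\eta>y_0$. For small $\delta$ this implies $K\ge1$ and $J_1=J_2=0$. Hence the event

$$\bigl\{K\ge1,\ \mathbf E\{J_1\mid\mathcal G\}<1,\ \mathbf E\{J_2\mid\mathcal G\}<1\bigr\}$$

has positive probability.

On this event both $\mathbf E\{J_i\mid\mathcal G,E_1\}$ are non-decreasing functions of $E_1$ which equal $1$ for large $E_1$ and have conditional mean less than $1$. Their covariance given $\mathcal G$ is therefore positive. By association of $E_2,\dots,E_K$, it is a lower bound for $\operatorname{Cov}(J_1,J_2\mid\mathcal G)$. So (13) is strict, and hence so is (4). $\Box$

**Proof of Proposition 3.2:** Both payments are square integrable since $\gamma_i<1/2$. For all three types of margins,

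$$\mathcal S_1=d_1\int_0^\infty M_1(u)\mathbf 1(M_1(u)\le m)\,u^{-1-\gamma_1}du,\tag{14}$$

and similarly for $\mathcal S_2$. In particular $\mathbf E\{\mathcal S_i\}=d_i\int_0^\infty G_i(u)u^{-\gamma_i}du$.

The probability generating function of $(M_1(u),M_2(v))$ is $e^{-\Xi}$, where

$$\Xi:=(1-z)u+(1-w)v-(1-z)(1-w)R.$$

We have $\partial_z\Xi\,\partial_w\Xi=uv-R\,\Xi$ and $\partial_z\partial_w\Xi=-R$. Hence

$$\partial_z\partial_we^{-\Xi}=uv\,e^{-\Xi}+\frac{d}{dr}\bigl(rR\,e^{-r\Xi}\bigr)\Big|_{r=1}.$$

Sum the coefficients of $z^iw^j$ over $i<m$, $j<n$. By homogeneity of $R$,

$$\mathbf E\{M_1(u)M_2(v)\mathbf 1(M_1(u)\le m,\ M_2(v)\le n)\}=uv\,G(u,v)+\frac{d}{dr}(RG)(ru,rv)\Big|_{r=1}.$$

Multiply by $u^{-1-\gamma_1}v^{-1-\gamma_2}$ and integrate in the coordinates $(u,v)=(rs,r(1-s))$. With $\gamma:=\gamma_1+\gamma_2<1$, the radial integral of the last term is

$$\int_0^\infty r^{-\gamma}\,\partial_r(RG)\,dr=\gamma\int_0^\infty r^{-\gamma-1}RG\,dr.$$

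The boundary terms vanish and the double integrals converge, because $R\le\sqrt{uv}$ and $G\le\sqrt{G_1G_2}$. Using (14) and subtracting the product of the means gives (5).

Let $\mathbf P_c$ denote the bivariate Poisson law with means $u,v$ and covariance $c$. From $\partial_Re^{-\Xi}=(1-z)(1-w)e^{-\Xi}$ we obtain

$$G(u,v)-G_1(u)G_2(v)=\int_0^{R(u,v)}\mathbf P_c\{M_1=m-1,\ M_2=n-1\}\,dc.\tag{15}$$

This is non-decreasing in $R$ and positive wherever $R>0$, which proves the remaining assertions. $\Box$

**Proof of Proposition 3.3:** *Necessity.* Suppose that (6) fails and $\gamma_1\le\gamma_2$. Then $\gamma=\gamma_1+\gamma_2<0$, $\gamma_1<0$ and $\gamma_2>-1$. Take $R=\min(\theta u,v)$, divide (5) by $\theta d_1d_2$, and let $\theta\downarrow0$.

By (15), $(G-G_1G_2)/\theta$ is bounded by $u\sqrt{G_1G_2}$ and converges to $uG_1'(u)G_2'(v)$. So the first term converges to

$$C:=\mathbf E\{\Gamma_m^{1-\gamma_1}\}\,\mathbf E\{\Gamma_n^{-\gamma_2}\}\in(0,\infty).$$

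Since $\gamma<0$, $G\ge G_1G_2$ and $R/\theta\uparrow u$, the upper limit of the second term is at most

$$\gamma\int_0^\infty u^{-\gamma_1}G_1(u)\,du\int_0^\infty v^{-1-\gamma_2}G_2(v)\,dv.$$

For $\gamma_2\ge0$ this is $-\infty$. For $-1<\gamma_2<0$ it equals $\gamma C/((1-\gamma_1)|\gamma_2|)$, and the sum of the two terms has upper limit at most

$$C\,\frac{\gamma_1(1+\gamma_2)}{(1-\gamma_1)|\gamma_2|}<0.$$

*Sufficiency.* By Proposition 3.2 only the case $\beta_i:=-\gamma_i\ge1$, $i=1,2$, remains. Here

$$\mathcal S_1=\sum_{i=1}^mi\,\bigl(\Gamma_{i+1}^{\beta_1}-\Gamma_i^{\beta_1}\bigr),\qquad\mathcal S_2=\sum_{k=1}^n\bigl((\Gamma'_{n+1})^{\beta_2}-(\Gamma'_k)^{\beta_2}\bigr).$$

We work in the coordinates $(e^{-\xi},e^{-\eta})$. By (2) and the marking theorem, $\Pi$ has two descriptions.

(A) The points with finite first coordinate are $(\Gamma_j,W_j\Gamma_j)$, with iid slopes $W_j\in(0,\infty]$. The sequences $(\Gamma_j)$, $(W_j)$ and the remaining points are independent.

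(B) The points with finite second coordinate are $(\Gamma'_k/W'_k,\Gamma'_k)$, with iid slopes $W'_k\in[0,\infty)$. The sequences $(\Gamma'_k)$, $(W'_k)$ and the remaining points are independent. Moreover $\mathbf E\{W'_k\}=\int e^{-s}e^s\kappa(ds)\le1$.

Put $\Gamma_0:=0$ and fix $i\ge0$. In description (A), vary the unit exponential gap $\Gamma_{i+1}-\Gamma_i$ while keeping all other gaps, the slopes and the remaining points fixed. For a point beyond $\Gamma_i$, the second coordinate moves at a speed equal to its slope.

On bounded ranges of the gap only finitely many points affect $\mathcal S_2$. Hence $\mathcal S_2$ is locally Lipschitz in the gap. For any $u\in(\Gamma_i,\Gamma_{i+1})$, its derivative is almost surely

$$\dot{\mathcal S}_2=\beta_2\sum_{k=1}^n\Bigl((\Gamma'_{n+1})^{\beta_2-1}Q_{n+1}(u)-(\Gamma'_k)^{\beta_2-1}Q_k(u)\Bigr),\qquad Q_k(u):=W'_k\mathbf 1(W'_k<\Gamma'_k/u).$$

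We claim that for fixed $u>0$ and $k\le n$,

$$\mathbf E\bigl\{[Q_{n+1}(u)-Q_k(u)]\,\mathbf 1(M_1(u)=i)\bigm|(\Gamma'_j)_{j\ge1}\bigr\}\ge0.\tag{16}$$

Use description (B). Put $r:=\Gamma'_k/u$ and $r':=\Gamma'_{n+1}/u>r$, and define $P(s):=\mathbf P\{W'_1<s\}$ and $L(s):=\mathbf E\{W'_1\mathbf 1(W'_1<s)\}$. Let $\pi_j$ be the conditional probability that the points other than these two contribute $j$ to $M_1(u)$, with $\pi_{-1}=0$. By conditional independence, the left side of (16) equals

$$\pi_i\,[L(r')P(r)-L(r)P(r')]+\pi_{i-1}\,[L(r')(1-P(r))-L(r)(1-P(r'))].$$

The second bracket is non-negative because $L$ and $P$ are non-decreasing. The first is non-negative because $L(r)\le rP(r)$ and $L(r')-L(r)\ge r[P(r')-P(r)]$. This proves (16). Since $\beta_2\ge1$, it follows that

$$\mathbf E\{\dot{\mathcal S}_2\,\mathbf 1(M_1(u)=i)\}\ge0.\tag{17}$$

Let $a\in C^1[0,\infty)$ be non-decreasing, with $a'$ of at most polynomial growth. For a unit exponential $E$ and a locally Lipschitz $\phi$ with $\phi(0)=0$, we have $\mathbf E\{\phi(E)\}=\mathbf E\{\phi'(E)\}$ whenever $\phi'(E)$ is integrable. Apply this to $[a(\Gamma_{i+1})-a(\Gamma_i)][\mathcal S_2-\mathbf E\{\mathcal S_2\}]$ as a function of the gap. By (17),

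$$\operatorname{Cov}\bigl(a(\Gamma_{i+1})-a(\Gamma_i)-a'(\Gamma_{i+1}),\ \mathcal S_2\bigr)=\int_0^\infty a'(u)\,\mathbf E\{\dot{\mathcal S}_2\,\mathbf 1(M_1(u)=i)\}\,du\ge0.\tag{18}$$

To check the integrability, note that on $\{Q_k(u)>0\}$ the count $M_1(u)$ equals the count without the $k$th point of (B). The latter is independent of $W'_k$ given $(\Gamma'_j)$, and it can equal $i$ only if $u<\Gamma_{i+2}$. The integral of the term containing $Q_k$ is thus bounded by a constant times $\mathbf E\{(\Gamma'_k)^{\beta_2-1}[a(\Gamma_{i+2})-a(0)]\}<\infty$.

Now let $b$ be continuous, non-decreasing and of at most polynomial growth. Taking $a=Tb$ in (18), so that $a-a'=b$, and iterating gives

$$\operatorname{Cov}(b(\Gamma_{i+1}),\mathcal S_2)\ge\operatorname{Cov}(Tb(\Gamma_i),\mathcal S_2)\ge\cdots\ge\operatorname{Cov}(T^{i+1}b(0),\mathcal S_2)=0.$$

Finally take $a(u)=u^{\beta_1}$ in (18). As $\beta_1\ge1$, the last display applies to $b=a'$, and therefore

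$$\operatorname{Cov}\bigl(\Gamma_{i+1}^{\beta_1}-\Gamma_i^{\beta_1},\ \mathcal S_2\bigr)\ge\operatorname{Cov}(a'(\Gamma_{i+1}),\mathcal S_2)\ge0.$$

Multiplying by $i$ and summing over $1\le i\le m$ yields $\operatorname{Cov}(\mathcal S_1,\mathcal S_2)\ge0$. $\Box$

## References

Asimit, A.V. and Jones, B.L. (2008) Asymptotic tail probabilities for large claims reinsurance of a portfolio of dependent risks. *ASTIN Bull.* **38**, 147–159.

Dematteo, A. and Clémençon, S. (2016) On tail index estimation based on multivariate data. *J. Nonparametr. Stat.* **28**, 152–176.

Dhaene, J. and Goovaerts, M.J. (1996) Dependency of risks and stop-loss order. *ASTIN Bull.* **26**, 201–212.

Embrechts, P., Klüppelberg, C. and Mikosch, T. (1997) *Modelling Extremal Events for Insurance and Finance.* Springer, Berlin.

Esary, J.D., Proschan, F. and Walkup, D.W. (1967) Association of random variables, with applications. *Ann. Math. Statist.* **38**, 1466–1474.

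Hashorva, E. (2004) Bivariate maximum insurance claim and related point processes. *Statist. Probab. Lett.* **69**, 117–128.

Hashorva, E. (2007) On the asymptotic distribution of certain bivariate reinsurance treaties. *Insurance Math. Econom.* **40**, 200–208. arXiv:math/0603719.

Ladoucette, S.A. and Teugels, J.L. (2006) Reinsurance of large claims. *J. Comput. Appl. Math.* **186**, 163–190.

Last, G. and Penrose, M. (2017) *Lectures on the Poisson Process.* Cambridge University Press.

Lehmann, E.L. (1966) Some concepts of dependence. *Ann. Math. Statist.* **37**, 1137–1153.

Marshall, A.W. and Olkin, I. (1983) Domains of attraction of multivariate extreme value distributions. *Ann. Probab.* **11**, 168–177.

Resnick, S.I. (1987) *Extreme Values, Regular Variation, and Point Processes.* Springer, New York.

Rootzén, H., Segers, J. and Wadsworth, J.L. (2018) Multivariate generalized Pareto distributions: parametrizations, representations, and properties. *J. Multivariate Anal.* **165**, 117–131.

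Sarantsev, A. (2019) Comparison techniques for competing Brownian particles. *J. Theoret. Probab.* **32**, 545–585. arXiv:1305.1653.

Stupfler, G. (2019) On a relationship between randomly and non-randomly thresholded empirical average excesses for heavy tails. *Extremes* **22**, 749–769.

Thépaut, A. (1950) Une nouvelle forme de réassurance: le traité d'excédent du coût moyen relatif (ECOMOR). *Bull. Trim. Inst. Actuaires Français* **49**, 273–343.
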